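# On sharp constants for randomized mirror descent in online optimization problems with noisy gradients

Claude

*Autonomous unpublished manuscript*

An online mirror descent method that plays random vertices of the unit simplex in $\mathbb R^n$ is constructed for linear losses observed through unbiased gradients. Only a known bound $M^2$ on the conditional second moment of each coordinate is assumed, and the losses may depend on past noise. The method has a parameter $\varepsilon\in(0,1/4]$ and uses neither the horizon $N$ nor the confidence level. For $\Omega\le\varepsilon^2N$, with probability at least $1-e^{-\Omega}$, its average regret against the best in hindsight of $m\le n$ fixed points is at most

$$\frac M{\sqrt N}\Big[(1+O(\varepsilon))\big(\sqrt{2\ln n}+\sqrt{2\ln m}+2\sqrt{2\Omega}\big)+O\big(\sqrt{\ln(1/\varepsilon)}\big)\Big].$$

The first two terms are optimal as $N\to\infty$ and then $n\to\infty$. The coefficient of the third is optimal among methods that do not depend on $\Omega$. For bounded gradients and each fixed $n$, noise to which the losses can adapt is also shown to double the minimax regret as $N\to\infty$.

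**Keywords:** mirror descent, dual averaging, online optimization, exponential weighting, randomization, heavy tails, lower bounds.

## 1. Introduction

Mirror descent (MD) goes back to Nemirovski and Yudin [1]. On the simplex with the entropy prox-function, MD and dual averaging [2] reduce to exponential weighting, and they tolerate unbiased noise in the subgradient [3].

Building on [4], Gasnikov, Nesterov and Spokoiny [5] replaced the iterate by a random vertex. Their Theorem 2 concerns linear losses and a method that knows neither $N$ nor $\Omega$. If the stochastic gradients $g^k$ satisfy $E\|g^k\|_\infty^2\le M^2$, it bounds the expected average regret by $2M\sqrt{\ln n/N}$. If $\|g^k\|_\infty\le M$, it gives the bound

$$\frac M{\sqrt N}\big(2\sqrt{\ln n}+6\sqrt{2\Omega}\big)\quad\text{with probability at least }1-e^{-\Omega}.\tag{1}$$

With second moments alone, Remark 5 of [5] falls back on Markov's inequality, at the price of a factor $e^{\Omega}$.

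For bounded noiseless losses and known $N$, the best leading term is $M\sqrt{2\ln n/N}$ [6]. Cai et al. [7] recently attained it without knowing $N$, with remainder $O(M\sqrt{\ln\ln n/N})$. In [8], [9] the order $M\sqrt{\ln n/N}$ was obtained under coordinatewise second moments, even with $M$ unknown. Those bounds are in expectation and against a fixed comparator.

In [10], sub-Gaussian deviations for smooth stochastic optimization with finite variance were obtained by truncating gradients at a level that depends on $\Omega$. The universal level considered there gives a bound linear in $\Omega$. For a single mean with known variance, sub-Gaussian estimators serving many confidence levels at once are known [11], [12].

The present paper strengthens Theorem 2 of [5] in three respects.

* Sub-Gaussian deviations hold under coordinatewise second moments, for one method at all horizons and confidence levels.
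* Against a fixed comparator, the coefficients $2$ and $6\sqrt2$ in (1) become $\sqrt2$ and $2\sqrt2$. This holds for $\Omega\le\varepsilon^2N$, up to the $\varepsilon$-dependent factor and remainder displayed in the abstract.
* The comparator may be chosen in hindsight among $m$ points while the losses adapt to the noise. This costs $M\sqrt{2\ln m/N}$, and the cost is asymptotically unavoidable. In particular, (1) must be read with a non-random comparator (Remark 3).

Section 2 treats convex losses, and Section 3 contains the main theorem. Section 4 proves the lower bounds and the doubling result. Section 5 gives an application.

## 2. Online MD with a heavy-tailed stochastic subgradient

Let $n\ge2$ and $S_n(1)=\{x\ge0:\sum_{i=1}^n x_i=1\}$. At step $k$ the method chooses $x^k\in S_n(1)$ and then observes only a vector $g^k$. The process is adapted to a filtration $(\mathcal F_k)$, and $E_k=E[\,\cdot\mid\mathcal F_{k-1}]$. We impose the following **conditions**:

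1. The loss $f_k$ is continuous, convex and $\mathcal F_{k-1}$-measurable. It may depend on all past decisions and noise.
2. The vector $\ell^k=E_kg^k$ is a subgradient of $f_k$ at $x^k$.
3. $E_k(g_i^k)^2\le M^2$ for every $i$, where $M$ is known.

Our $f_k$ is the function $E_{\xi^k}f_k(\cdot\,;\xi^k)$ of [5], and condition 3 is weaker than condition 3.a there.

Let $X$ be the convex hull of $m\le n$ non-random points of $S_n(1)$. Neither $X$ nor $m$ is given to the method. Put

$$\operatorname{Reg}_N(X)=\frac1N\sum_{k=1}^Nf_k(x^k)-\min_{x\in X}\frac1N\sum_{k=1}^Nf_k(x).$$

The whole simplex is covered by $m=n$. If the $f_k$ are non-random, so is their minimizer, and $m=1$ suffices. In algorithms and proofs we rescale so that $M=1$; then $\|\ell^k\|_\infty\le1$. The letter $C$ denotes absolute constants.

We first need a truncation with different exponents for its two tails. The case $\rho=\lambda$ below is Catoni's construction [11], and the limit $\lambda\to0$ is Delyon's inequality [13].

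**Lemma 1.** *For $\rho,\lambda>0$ put $c=(2\rho+\lambda)/6$, $c'=(2\lambda+\rho)/6$, and*

$$Q_-(u)=1-\rho u+\rho cu^2,\qquad Q_+(u)=1+\lambda u+\lambda c'u^2 .$$

*The interval $[-\rho^{-1}\ln Q_-(u),\ \lambda^{-1}\ln Q_+(u)]$ is nonempty for every real $u$. Its point $\psi=\psi_{\rho,\lambda}(u)$ nearest to zero satisfies*

$$e^{-\rho\psi}\le Q_-(u),\qquad e^{\lambda\psi}\le Q_+(u),\qquad|\psi|\le\min\{2|u|,\ 3/(\rho+\lambda)\}.\tag{2}$$

**Proof.** Both quadratics are at least $1/4$. The right endpoint minus the left vanishes at $u=0$ and has derivative

$$\frac{1+2c'u}{Q_+}+\frac{2cu-1}{Q_-}=\frac{2cc'(\rho+\lambda)u^3}{Q_+Q_-}.$$

It is therefore nonnegative, which gives the first two inequalities. Since $-\ln(1-z)\le2z$ on $[0,3/4]$, the left endpoint is at most $2(u-cu^2)_+\le\min\{2|u|,1/(2c)\}$. Likewise, the right endpoint is at least $-\min\{2|u|,1/(2c')\}$. ∎

The method runs several copies of dual averaging. As in [7], they start and stop along a geometric grid of horizons. Their weights follow the Prod rule with multiple rates [14].

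Different confidence levels call for different truncations, so the copies have no common loss vector on which to be compared. We give each ordered pair of copies its own truncation. The comparisons then form a skew-symmetric matrix, and the total weight is conserved along every trajectory.

**Algorithm MD1-robust**

Fix $\varepsilon\in(0,1/4]$. Put $D=\ln(1/\varepsilon)$ and $T_j=(1+\varepsilon)^j\max\{D,\tfrac12\ln n\}$. A *copy* is a triple of integers $\sigma=(j,a,b)$ with $j\ge0$ and $0\le a\le b$. Its parameters are

$$\eta_\sigma=\sqrt{2\ln n/T_j},\quad\theta_\sigma=\sqrt{D/T_j},\quad\nu_\sigma=\theta_\sigma(1+\varepsilon)^a,\quad\lambda_\sigma=\theta_\sigma(1+\varepsilon)^b .$$

Only copies with $\lambda_\sigma\le3$ are used. Note that $\eta_\sigma\le2$ and $\theta_\sigma\le1$. A copy is *active* at the steps $\varepsilon^2T_j<k\le T_j$. It starts with $y^\sigma=0\in\mathbb R^n$ and weight $V^\sigma=\pi_\sigma:=T_j/(b+1)^3$.

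At step $k$, with $\sigma,\tau$ ranging over the active copies, do the following.

1. Form the probability vectors $p_i^\sigma\propto e^{-\eta_\sigma y_i^\sigma}$ and $w^\sigma\propto\theta_\sigma V^\sigma$. Play $x^k=p^k:=\sum_\sigma w^\sigma p^\sigma$. If no copy is active, let $p^k$ be uniform.
2. After observing $g^k$, compute
$$\delta^{\sigma\tau}=\frac{\lambda_\sigma+2\eta_\sigma-\nu_\tau}6+5\varepsilon(\eta_\sigma+\lambda_\sigma),\qquad h_i^{\sigma\tau}=\psi_{\eta_\sigma+\nu_\tau,\,\lambda_\sigma}(g_i^k)+\delta^{\sigma\tau},$$
$$\phi^{\sigma\tau}=-\frac1{\eta_\sigma}\ln\sum_ip_i^\sigma e^{-\eta_\sigma h_i^{\sigma\tau}}.$$
3. Put
$$h_k^\tau=\sum_\sigma w^\sigma h^{\tau\sigma},\quad A_k^\tau=\sum_\sigma w^\sigma\phi^{\sigma\tau},\quad B_k^\tau=\sum_\sigma w^\sigma\phi^{\tau\sigma},\quad r_k^\tau=A_k^\tau-B_k^\tau .$$
Update $y^\tau\leftarrow y^\tau+h_k^\tau$ and $V^\tau\leftarrow V^\tau(1+\theta_\tau r_k^\tau/30)$.

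Here $A_k^\tau$ is the estimate of the method's loss made by copy $\tau$, and $B_k^\tau$ is that copy's estimate of its own loss. For a sufficiently large absolute constant $C$, define

$$\Delta_N(\Omega)=\frac M{\sqrt N}\Big[(1+C\varepsilon)\Big(\sqrt{2\ln n}+\sqrt{2(\ln m+\Omega)}+\sqrt{2\Omega}\Big)+C\sqrt{\ln(1/\varepsilon)}\Big].$$

**Theorem 1.** *Under conditions 1–3, MD1-robust satisfies, for all $X$ as above, $N\ge1$ and $\Omega\ge0$,*

$$E\operatorname{Reg}_N(X)\le\Delta_N(0),\qquad P\{\operatorname{Reg}_N(X)>\Delta_N(\Omega)\}\le e^{-\Omega}.$$

**Remark 1.** For $n\ge3$ and $\varepsilon=\min\{1/4,(\ln n)^{-1/2}\}$ we have

$$\Delta_N(0)=\frac M{\sqrt N}\big(\sqrt{2\ln n}+\sqrt{2\ln m}+O(\sqrt{\ln\ln n})\big).$$

The method is deterministic, so the noiseless case with $m=1$ recovers the main theorem of [7].

**Proof of Theorem 1.** *One-step estimates.* Let $\tau$ be an active copy with parameters $\eta,\theta,\nu,\lambda$, and let $x\in S_n(1)$ be non-random. We claim that

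$$E_k\exp\big(\lambda\langle h_k^\tau-\ell^k,x\rangle\big)\le\exp\big(\lambda(\tfrac12+5\varepsilon)(\eta+\lambda)\big),\tag{3}$$

$$E_k\exp\big(\nu(\langle\ell^k,p^k\rangle-A_k^\tau)\big)\le\exp(\nu^2/2),\tag{4}$$

$$|r_k^\tau|\le\min\{14/\theta,\ 30/\nu\},\qquad E_k(r_k^\tau)^2\le36^2.\tag{5}$$

For a pair $(\sigma,\tau)$ write $\rho=\eta_\sigma+\nu_\tau$, and let $c,c'$ be the constants of Lemma 1 for $(\rho,\lambda_\sigma)$. The shifts were chosen so that

$$c'+\delta^{\sigma\tau}=(\tfrac12+5\varepsilon)(\eta_\sigma+\lambda_\sigma),\qquad c-\delta^{\sigma\tau}=\tfrac12\nu_\tau-5\varepsilon(\eta_\sigma+\lambda_\sigma).\tag{6}$$

By (2) and condition 3,

$$E_k\exp\big(\lambda_\sigma(h_i^{\sigma\tau}-\ell_i^k)\big)\le\exp\big(\lambda_\sigma(c'+\delta^{\sigma\tau})\big).$$

Exchange the names of $\sigma$ and $\tau$ and apply Jensen's inequality with weights $w^\sigma x_i$. This gives (3).

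Put $z_i=c-\ell_i^k$. By (2), $E_ke^{-\rho\psi(g_i^k)}\le1+\rho z_i$; in particular $1+\rho z_i>0$. Since $\nu,\eta_\sigma\le\rho$, the conditional Lyapunov and Minkowski inequalities give

$$E_ke^{-\nu\phi^{\sigma\tau}}\le\Big\|\sum_ip_i^\sigma e^{-\eta_\sigma h_i^{\sigma\tau}}\Big\|_{L^{\rho/\eta_\sigma}}^{\nu/\eta_\sigma}\le e^{-\nu\delta^{\sigma\tau}}\Big(\sum_ip_i^\sigma(1+\rho z_i)^{\eta_\sigma/\rho}\Big)^{\nu/\eta_\sigma}.$$

Hölder's inequality over $\sigma$ and $\ln t\le t-1$ now yield

$$\frac1\nu\ln E_ke^{-\nu A_k^\tau}\le\sum_{\sigma,i}w^\sigma p_i^\sigma\Big[\frac{(1+\rho z_i)^{\eta_\sigma/\rho}-1}{\eta_\sigma}-\delta^{\sigma\tau}\Big],\tag{7}$$

where $\rho$ and $z_i$ depend on $\sigma$. By concavity and (6), the bracket is at most $z_i-\delta^{\sigma\tau}\le\nu/2-\ell_i^k$. This proves (4).

All shifts lie in $[-1/2,15/2]$. By (2), $|\phi^{\sigma\tau}-\delta^{\sigma\tau}|\le3/(\nu_\tau+\lambda_\sigma)$. Hence $|r_k^\tau|\le3/\nu+3/\lambda+8$. This gives the first part of (5), because $\theta\le1$ and $\theta\le\nu\le\lambda\le3$.

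Next, $\eta_\sigma|\psi|\le3$, and $e^t-1\le7t$ on $[0,3]$. Using this for the lower bound and Jensen's inequality for the upper bound, we get

$$|\phi^{\sigma\tau}-\delta^{\sigma\tau}|\le7\sum_ip_i^\sigma|\psi(g_i^k)|\le14\sum_ip_i^\sigma|g_i^k|.$$

The conditional $L^2$ norm of $r_k^\tau$ is thus at most $14+14+8=36$.

*Choice of a copy.* Fix an event $\mathcal E$ with $P(\mathcal E)\ge e^{-\Omega}$, and write $\tilde E=E[\,\cdot\mid\mathcal E]$. By Jensen's inequality, every bounded random variable $Y$ satisfies

$$\tilde EY\le\ln Ee^Y+\Omega.\tag{8}$$

Put $G=\sqrt{2\ln n}+\sqrt{2(\ln m+\Omega)}+\sqrt{2\Omega}$ and

$$R(s,t)=\tilde E\max_{x\in X}\sum_{k=s+1}^t\langle\ell^k,x^k-x\rangle .$$

We shall prove that, for all $t$,

$$R(0,t)\le\sqrt t\,\big((1+C\varepsilon)G+C\sqrt D\big).\tag{9}$$

By convexity, (9) implies $\tilde E\operatorname{Reg}_N(X)\le\Delta_N(\Omega)$. The sure event with $\Omega=0$ gives the first assertion. If $\{\operatorname{Reg}_N(X)>\Delta_N(\Omega)\}$ had probability greater than $e^{-\Omega}$, taking it as $\mathcal E$ would give a contradiction. So (9) proves the theorem.

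If $t\le T_0$ or $2t\le\ln m+\Omega$, then $R(0,t)\le2t\le\sqrt t(G+2\sqrt D)$. Call such $t$ *small*.

Otherwise choose $j$ with $t\le T:=T_j<(1+\varepsilon)t$, and the least $a,b\ge0$ for which

$$\nu\ge\sqrt{2\Omega/T},\qquad\lambda\ge\sqrt{2(\ln m+\Omega)/T}.$$

Then $a\le b$ and $\lambda\le2(1+\varepsilon)<3$, so $\tau=(j,a,b)$ is a copy. Moreover,

$$(\eta+\nu+\lambda)T\le\sqrt T\big((1+\varepsilon)G+2\sqrt D\big).\tag{10}$$

This copy starts at step $s+1$, where $s=\lfloor\varepsilon^2T\rfloor\le4\varepsilon^2t$, and is still active at step $t$. With all sums over $s<k\le t$, write

$$\sum\langle\ell^k,x^k-x\rangle=\sum\big(\langle\ell^k,x^k\rangle-A_k^\tau\big)+\sum r_k^\tau+\sum\big(B_k^\tau-\langle h_k^\tau,x\rangle\big)+\sum\langle h_k^\tau-\ell^k,x\rangle.\tag{11}$$

*The first sum.* Iterating (4) and applying (8), we bound its $\tilde E$-mean by $\Omega/\nu+\nu T/2\le\nu T$.

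*The second sum.* By (5), each factor in the weight update exceeds $1/2$. Skew-symmetry gives $\sum_\sigma w^\sigma r_k^\sigma=0$, so the update preserves the total weight. Thus $V^\tau$ is at most the total initial weight of all copies started by step $t$, which is at most

$$2\sum_{j':\,T_{j'}<t/\varepsilon^2}T_{j'}\le3T/\varepsilon^3 .$$

Also $\lambda/\theta=(1+\varepsilon)^b\ge\varepsilon(b+1)$ and $\ln(\lambda/\theta)\le D+\varepsilon\lambda/\theta$. Therefore

$$\ln(V^\tau/\pi_\tau)\le\ln3+3D+3\ln(b+1)\le10D+3\varepsilon\lambda/\theta .$$

Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$,

$$\sum r_k^\tau\le\frac{30}\theta\Big(10D+\frac{3\varepsilon\lambda}\theta\Big)+\frac\theta{30}\sum(r_k^\tau)^2 .$$

Apply (8) to $\sum(\nu r_k^\tau/30)^2$, using (5) and $e^u\le1+2u$ on $[0,1]$. This gives

$$\tilde E\sum(r_k^\tau)^2\le900\,\Omega/\nu^2+2\cdot36^2\,T\le CT .$$

As $\theta^2T=D\ge1$, we obtain $\tilde E\sum r_k^\tau\le C(\theta+\varepsilon\lambda)T$.

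*The third sum.* By convexity of log-sum-exp, $B_k^\tau\le-\eta^{-1}\ln\sum_ip_i^\tau e^{-\eta h_{k,i}^\tau}$. These terms telescope to

$$-\frac1\eta\ln\Big(\frac1n\sum_ie^{-\eta y_i^\tau}\Big)\le\langle y^\tau,x\rangle+\frac{\ln n}\eta,\qquad y^\tau=\sum h_k^\tau .$$

So the third sum is at most $(\ln n)/\eta=\eta T/2$ for every $x$.

*The fourth sum.* Its maximum over $X$ is attained at one of the $m$ generating points. Bound the exponential of this maximum by the sum of the $m$ exponentials. By (3) and (8), the $\tilde E$-mean of the maximum is at most

$$\frac{\ln m+\Omega}\lambda+(\tfrac12+5\varepsilon)(\eta+\lambda)T\le\frac{\lambda T}2+(\tfrac12+5\varepsilon)(\eta+\lambda)T .$$

Adding the four bounds and using (10), we find

$$R(s,t)\le(1+C\varepsilon)(\eta+\nu+\lambda)T+C\theta T\le\sqrt t\big((1+C\varepsilon)G+C\sqrt D\big).\tag{12}$$

Finally, $R(0,t)\le R(0,s)+R(s,t)$ and $\sqrt s\le2\varepsilon\sqrt t$. By induction on $t$, $R(0,t)$ is at most the right side of (12) multiplied by $(1-2\varepsilon)^{-1}\le1+4\varepsilon$. This proves (9). ∎

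## 3. Online MD with stochastic projection under heavy tails

Now the decisions must be vertices of the simplex. As in Theorem 2 of [5], we need one more **condition**:

4. The losses are linear, $f_k(x)=\langle\ell^k,x\rangle$. Given $\mathcal F_{k-1}$, the index $i(k)$ drawn by the method has law $p^k$ and is independent of $g^k$.

**Algorithm MD2-robust**

*Compute $p^k$ and all updates as in MD1-robust. Draw $i(k)$ from $p^k$ and let $x^k$ be the vertex with that number.*

**Theorem 2.** *Under conditions 1–4, MD2-robust satisfies $E\operatorname{Reg}_N(X)\le\Delta_N(0)$ for all $X$ as above and all $N\ge1$. Moreover,*

$$P\{\operatorname{Reg}_N(X)>\Delta_N(\Omega)\}\le e^{-\Omega}\qquad\text{for }0\le\Omega\le\varepsilon^2N.$$

*For arbitrary $\Omega\ge0$ the same holds with $\Delta_N(\Omega)+M\sqrt{2\Omega/N}$ in place of $\Delta_N(\Omega)$.*

Thus, for $\Omega\le\varepsilon^2N$, randomizing the projection changes none of the leading coefficients. The variance of the draw and the variance of the oracle together fit within the single budget $M^2$.

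**Proof of Theorem 2.** Keep the notation of the preceding proof, with $x^k$ now a vertex. By linearity, that proof applies to the points $p^k$. Hoeffding's lemma gives $E_k\exp(u\langle\ell^k,x^k-p^k\rangle)\le e^{u^2/2}$. Applying (8) and optimizing over $u>0$, we obtain

$$R(0,t)\le\sqrt t\big((1+C\varepsilon)G+C\sqrt D+\sqrt{2\Omega}\big)\quad\text{for all }t.\tag{13}$$

This proves the bound in expectation, the last assertion, and the case $\Omega\le D$. Small $N$ are handled as before.

Let $D<\Omega\le\varepsilon^2N$, and let $\tau$ be the copy chosen for $t=N$. Then $\nu\le(1+\varepsilon)\sqrt{2\Omega/T}\le2\varepsilon\le1/2$. We claim that

$$E_k\exp\big(\nu(\ell_{i(k)}^k-A_k^\tau)\big)\le\exp\big((\tfrac12+10\varepsilon)\nu^2\big).\tag{14}$$

By condition 4, the expectation factors. For the first factor, $\ln t\le t-1$ and Taylor's formula give

$$\frac1\nu\ln E_ke^{\nu\ell_{i(k)}^k}\le\sum_{\sigma,i}w^\sigma p_i^\sigma\Big[\ell_i^k+\frac\nu2(\ell_i^k)^2+\frac{\nu^2}3\Big].\tag{15}$$

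For the second factor we use (7). The function $z\mapsto(1+\rho z)^{\eta_\sigma/\rho}$ has a negative fourth derivative, so

$$\frac{(1+\rho z_i)^{\eta_\sigma/\rho}-1}{\eta_\sigma}\le z_i-\frac\nu2z_i^2+\frac{\nu(\eta_\sigma+2\nu)}6z_i^3 .$$

Here $z_i=c-\ell_i^k$ and $c\le4/3$. Hence $z_i^2\ge(\ell_i^k)^2-2c$ and $z_i^3\le13$.

When the brackets in (7) and (15) are added, the terms in $\ell_i^k$ and $(\ell_i^k)^2$ cancel. By (6), what remains is at most

$$c-\delta^{\sigma\tau}+\nu c+\frac{13\nu(\eta_\sigma+2\nu)}6+\frac{\nu^2}3=\frac\nu2-5\varepsilon(\eta_\sigma+\lambda_\sigma)+\nu\,\frac{15\eta_\sigma+\lambda_\sigma}6+5\nu^2 .$$

Since $\nu\le2\varepsilon$, this is at most $(\frac12+10\varepsilon)\nu$, and (14) follows.

Use (14) instead of (4) for the first sum in (11). The other sums are unchanged, so (12) holds for $R(s,N)$. By (13), the initial segment contributes $R(0,s)\le C\varepsilon\sqrt N(G+\sqrt D)$. This gives (9) for $t=N$ and proves the theorem. ∎

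**Remark 2 (non-adaptive version).** The constant $C$ is large and has not been optimized, so for moderate $n$ and $\Omega$ the explicit expression (1) can be smaller than $\Delta_N(\Omega)$. If $N$, $m$ and $\Omega>0$ are known, there is no remainder at all.

Run one exponential weighting with rate $\eta=\sqrt{2(\ln n+\Omega)/N}$ on $h_{k,i}=\psi_{\eta,\lambda}(g_i^k)$, where $\lambda=\sqrt{2(\ln m+\Omega)/N}$, and draw vertices from it. In (11) take $A_k=B_k=-\eta^{-1}\ln\sum_ip_i^ke^{-\eta h_{k,i}}$. By (2) and (8), the three nonzero sums for $p^k$ contribute at most

$$\Omega/\eta+cN,\qquad(\ln n)/\eta,\qquad(\ln m+\Omega)/\lambda+c'N .$$

Use $c+c'=(\eta+\lambda)/2$ and add the sampling term from (13). Under conditions 1–4, with probability at least $1-e^{-\Omega}$,

$$\operatorname{Reg}_N(X)\le M\sqrt{2/N}\,\big(\sqrt{\ln n+\Omega}+\sqrt{\ln m+\Omega}+\sqrt\Omega\big).$$

For $m=1$ this is below (1) for every $n$, $N$ and $\Omega$.

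## 4. Unimprovability of the estimates

In this section an *instance* has linear losses $\langle\ell^k,x\rangle$ with $\ell^k=E_kg^k$, and bounded gradients, $\|g^k\|_\infty\le M$. A *method* is any rule that computes $x^k\in S_n(1)$ from past gradients and its own independent randomness. It may know $N$ and $m$, but not $X$.

**Theorem 3.** *(a) Let $n\ge3$ and $1\le m\le n$. For all sufficiently large $N$ and every method, there are an instance and a face $X$ with $m$ vertices such that*

$$E\operatorname{Reg}_N(X)\ge\frac M{\sqrt N}\big(\sqrt{2\ln n}+\sqrt{2\ln m}-C\sqrt{\ln\ln n}\big).$$

*(b) Fix $n\ge2$ and $A,B\ge0$. Suppose that a method does not depend on $\Omega$ and satisfies, for each $\Omega>0$ and all sufficiently large $N$,*

$$P\big\{\operatorname{Reg}_N(S_n(1))>M(A+B\sqrt\Omega)/\sqrt N\big\}\le e^{-\Omega}$$

*on all instances with i.i.d. gradients and non-random losses. Then $B\ge2\sqrt2$.*

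**Remark 3.** Part (a) matches Remark 1. With $m=n$ its leading coefficient is $2\sqrt2$, whereas integrating (1) would give the coefficient $2$. Hence, for large $n$, no method that sees only gradients can satisfy (1) if the losses adapt to the noise and the minimum is taken in hindsight. The martingale argument in [5] treats the minimizer as non-random, which is our case $m=1$.

Theorem 3 establishes the optimality of each coefficient. We do not claim that $\Delta_N(\Omega)$ is the exact minimax quantile when $\Omega$ is comparable to $\ln n$.

The factor two between $m=1$ and $m=n$ has a counterpart in every dimension. Let $\mathcal V_N$ be the minimax value of $E\operatorname{Reg}_N(S_n(1))$ over all instances. Let $\mathcal V_N^0$ be the same value over noiseless instances, those with $g^k=\ell^k$.

**Theorem 4.** *For each fixed $n\ge2$, as $N\to\infty$,*

$$\mathcal V_N=2\mathcal V_N^0+O_n(MN^{-2/3}\ln N),\qquad\mathcal V_N/\mathcal V_N^0\to2 .$$

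Theorems 3(a) and 4 use signs that are independent from the observer's point of view, while the sum of their hidden conditional means fluctuates twice as much as their own sum. The recursion that produces them is the posterior matching scheme from feedback communication [15].

**Lemma 2.** *Fix $\mu\ge0$. For large $N$ put $\beta=\mu/\sqrt N$ and $\alpha=N^{-1/3}$. Let $U_1$ be uniform on $(0,1)$. Given $U_1$ and the past, draw $\zeta_k\in\{-1,1\}$ with mean $d_k=\beta+\alpha(2U_k-1)$, and set*

$$U_{k+1}=U_k-q_kU_k(1-U_k),\qquad q_k=\frac{\alpha\zeta_k}{1+\beta\zeta_k}.$$

*Then the $\zeta_k$ are i.i.d. with mean $\beta$, and*

$$E\max_{t\le N}\Big|\sum_{k\le t}(d_k-2\zeta_k+\beta)\Big|=O(N^{1/3}\ln N).$$

**Proof.** Suppose that $U_k$ is uniform and independent of $\zeta_1,\dots,\zeta_{k-1}$. Given these signs, for $z=\pm1$,

$$P\{U_k\le u,\ \zeta_k=z\}=\frac{1+\beta z}2\Big(u-\frac{\alpha z}{1+\beta z}\,u(1-u)\Big).$$

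So $\zeta_k$ has conditional mean $\beta$, and $U_{k+1}$ is the conditional distribution function of $U_k$ evaluated at $U_k$. It is therefore uniform and independent of $\zeta_1,\dots,\zeta_k$. The first assertion follows by induction.

Let $H_k=\ln(U_k/(1-U_k))$. For large $N$ we have $\beta\le\alpha$, so $q_k=\alpha(\zeta_k-\beta)+O(\alpha^3)$ and $q_k^2=\alpha^2+O(\alpha^3)$. Uniformly in $U_k$,

$$\begin{aligned}H_{k+1}-H_k&=\ln\big(1-q_k(1-U_k)\big)-\ln(1+q_kU_k)\\&=-q_k+\tfrac12q_k^2(2U_k-1)+O(\alpha^3)=\tfrac\alpha2(d_k-2\zeta_k+\beta)+O(\alpha^3).\end{aligned}$$

Each $H_k$ has the logistic law, so $E\max_{k\le N+1}|H_k|=O(\ln N)$. Summation gives the bound $O(\alpha^{-1}\ln N+N\alpha^2)$. ∎

**Proof of Theorem 3.** (a) Let $\gamma_r$ be the expected maximum of $r$ independent standard Gaussian variables. We use two standard facts [16]:

* $\sqrt{2\ln r}-C\le\gamma_r\le\sqrt{2\ln r}$.
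* An $L$-Lipschitz function of a standard Gaussian vector falls at least $u$ below its mean with probability at most $e^{-u^2/(2L^2)}$.

Put $\mu=(\gamma_{\lceil n/2\rceil}-\gamma_m-\sqrt{2\ln\ln n})_+$. Choose a uniformly random set $I$ of $m$ coordinates, and let $X$ be the corresponding face. Put $g_i^k=-\zeta_{k,i}$, using independent processes from Lemma 2 for $i\in I$ and independent fair signs for $i\notin I$.

For each value of $I$ and of the seeds $U_1$, this is an instance with non-random $X$. It therefore suffices to bound the regret averaged over these choices. By Lemma 2 and the central limit theorem (with uniform integrability),

$$N^{-1/2}E\max_{i\in I}\sum_{k\le N}(-\ell_i^k)\to\mu+2\gamma_m .$$

Given only $I$, the observations are independent over time. Hence

$$-E\langle\ell^k,x^k\rangle=-E\langle g^k,x^k\rangle=\beta\,E\sum_{i\in I}x_i^k .$$

This vanishes if $\mu=0$. If $\mu>0$, then $m<\lceil n/2\rceil\le n-m$. Let $Y_i=\sum_{t<k}\zeta_{t,i}$. The posterior probability of $I$ is proportional to $\prod_{i\in I}\big((1+\beta)/(1-\beta)\big)^{Y_i/2}$. A coordinate with the largest $Y_i$ is thus the most likely to belong to $I$, and for every method

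$$E\sum_{i\in I}x_i^k\le P\Big\{\max_{i\in I}Y_i\ge\max_{i\notin I}Y_i\Big\}.$$

For $k=\lceil uN\rceil$ with $0<u\le1$, the right side tends to

$$P\Big\{\max_{m<i\le n}Z_i-\max_{i\le m}Z_i\le\mu\sqrt u\Big\}\le e^{-(\gamma_{n-m}-\gamma_m-\mu)^2/4}\le(\ln n)^{-1/2}.$$

Here $Z$ is standard Gaussian, and the difference of maxima is $\sqrt2$-Lipschitz. By dominated convergence in $u$, uniformly over methods,

$$\liminf_{N\to\infty}\sqrt N\,E\operatorname{Reg}_N(X)\ge\mu+2\gamma_m-\frac\mu{\sqrt{\ln n}}\ge\gamma_{\lceil n/2\rceil}+\gamma_m-\sqrt{2\ln\ln n}-\sqrt2 .$$

This proves (a).

(b) Under $P_u$, let $g^k=\zeta_k(1,-1,\dots,-1)$, where the $\zeta_k$ are i.i.d. signs with mean $u/\sqrt N$. Put $\bar x=N^{-1}\sum_kx_1^k$. For $u,t>0$, the quantity $\sqrt N\operatorname{Reg}_N$ equals $2u\bar x$ under $P_u$ and $2t(1-\bar x)$ under $P_{-t}$.

By the hypothesis with $\Omega=1$, the event $\mathcal E=\{\bar x\ge1-(A+B)/(2t)\}$ has $P_{-t}(\mathcal E)\ge1-1/e$.

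Put $v=u+t$. Under $P_{-t}$, the central limit theorem shows that $\ln(dP_u/dP_{-t})$ converges in law to $\mathcal N(-v^2/2,v^2)$. For large $N$ it exceeds $-v^2/2-v$ with probability at least $0.8$. Since $0.8-1/e>1/e$, we get $P_u(\mathcal E)>e^{-\Omega}$ for $\Omega=v^2/2+v+1$. The hypothesis now forces

$$2u\Big(1-\frac{A+B}{2t}\Big)\le A+B\sqrt{v^2/2+v+1}.$$

Divide by $u$, let $u\to\infty$, and then let $t\to\infty$. This gives $2\le B/\sqrt2$. ∎

**Proof of Theorem 4.** Constants here may depend on $n$. Define the usual Bellman functions

$$F_0(y)=\max_iy_i,\qquad F_t(y)=\max_{v\in\{-1,1\}^n}\tfrac12\big[F_{t-1}(y+v)+F_{t-1}(y-v)\big].$$

They are convex, coordinatewise nondecreasing and 1-Lipschitz for $\|\cdot\|_\infty$, and they satisfy $F_t(y+a\mathbf 1)=F_t(y)+a$. By convexity, the maximum may be taken over $[-1,1]^n$. The constant choice $v=(1,-1,\dots,-1)$ shows that $F_N(0)\ge\sqrt N/C$.

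*Lower bounds.* At step $k$ let $v_k$ attain the maximum defining $F_{N-k+1}(-\sum_{t<k}g^t)$, and put $g^k=-\zeta_kv_k$. If the $\zeta_k$ are independent fair signs, then

$$E\langle g^k,x^k\rangle=0,\qquad E\max_i\sum_k(-g_i^k)=F_N(0).$$

Drawing all signs in advance gives a mixture of noiseless instances. So $N\mathcal V_N^0\ge F_N(0)$.

Alternatively, attach to each $v\in\{-1,1\}^n$ an independent process from Lemma 2 with $\mu=0$. Let $\zeta_k$ be the next unused sign of the process attached to $v_k$. The observed signs are again independent and fair, so the two identities remain true. With the seeds included in $\mathcal F_0$, Lemma 2 gives

$$E\Big\|\sum_k\ell^k-2\sum_kg^k\Big\|_\infty=O(N^{1/3}\ln N).$$

Also $E\langle\ell^k,x^k\rangle=E\langle g^k,x^k\rangle=0$. Hence $N\mathcal V_N\ge2F_N(0)-O(N^{1/3}\ln N)$.

*Upper bounds.* We smooth the Bellman functions in the manner of Krylov [17]. Let $\Phi_t(y)=EF_t(y+N^{1/3}Z)$ with $Z$ standard Gaussian. Then $\Phi_t$ is convex, $|\Phi_t-F_t|=O(N^{1/3})$, $\nabla\Phi_t\in S_n(1)$, and the third derivatives of $\Phi_t$ are $O(N^{-2/3})$.

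Averaging preserves the inequality $\frac12[F_{t-1}(y+v)+F_{t-1}(y-v)]\le F_t(y)$. By Taylor's formula,

$$\Phi_{t-1}(y)+\tfrac12\langle\nabla^2\Phi_{t-1}(y)v,v\rangle\le\Phi_t(y)+O(N^{-2/3}),\qquad v\in[-1,1]^n.\tag{16}$$

Play $x^k=\nabla\Phi_{N-k}(y)$ at $y=-\sum_{t<k}g^t$. Then (16) gives

$$\Phi_{N-k}(y-g^k)+\langle g^k,x^k\rangle\le\Phi_{N-k+1}(y)+O(N^{-2/3}).$$

Summing, we obtain on every trajectory

$$\sum_k\langle g^k,x^k\rangle-\min_i\sum_kg_i^k\le F_N(0)+O(N^{1/3}).\tag{17}$$

In particular, $N\mathcal V_N^0\le F_N(0)+O(N^{1/3})$.

For positive semidefinite $Q$ we have $E_k\langle Q(g^k-\ell^k),g^k-\ell^k\rangle\le E_k\langle Qg^k,g^k\rangle$. Thus (16) also gives, for every $y$,

$$E_k\Phi_{N-k}(y+g^k-\ell^k)\le\Phi_{N-k+1}(y)+O(N^{-2/3}).$$

Iteration yields $E\max_i\sum_k(g_i^k-\ell_i^k)\le F_N(0)+O(N^{1/3})$. Adding this to the expectation of (17) gives $N\mathcal V_N\le2F_N(0)+O(N^{1/3})$. ∎

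Drawing a vertex from $x^k$ preserves these bounds in expectation, so Theorem 4 also holds for methods restricted to vertices.

## 5. An application of the method

**Example (zero-sum matrix games with noisy entries; cf. [4], [5]).** Let $\mathbf A$ be an $n\times n$ matrix. At each step two players independently draw a row and a column by MD2-robust, the maximizing player using negated payoffs. Each observes the row or column drawn by the opponent, with fresh unbiased noise. Every observed entry has second moment at most $M^2$.

For each player, include the opponent's current move in $\mathcal F_{k-1}$. Then conditions 1–4 hold. The best reply is determined in hindsight, so we take $m=n$.

The duality gap of the empirical frequencies $\bar\omega,\bar x$ is the sum of the two regrets. By Theorem 2, for every $N$ and $\Omega\le\varepsilon^2N$,

$$P\Big\{\max_i(\mathbf A\bar x)_i-\min_j(\mathbf A^T\bar\omega)_j>2\Delta_N(\Omega)\Big\}\le2e^{-\Omega}.$$

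The method also exploits sparsity. At step $k$ there are $K=O(\varepsilon^{-3}\ln^3(k/\varepsilon))$ active copies. We have $\psi(0)=0$, and common shifts of $y^\sigma$ do not affect $p^\sigma$. So only the nonzero coordinates of $g^k$ need updating.

Store the coordinate weights of each copy in a binary tree of partial sums, creating nodes when they are first needed. If the observed vectors have at most $s\ge1$ nonzero entries, a step costs $O(K^2s+Ks\ln n)$ arithmetic operations and evaluations of $\exp$ and $\ln$.
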